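# Online Switching Control of Unknown Systems as Learning with Optimistic Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online switching among $N$ controllers for a discrete-time nonlinear system whose transition map is unknown. The costs are adversarial, possibly nonconvex, and revealed after each step. For a known map, Nakamura, Ito, and Ishii (2026) obtained expected regret $O(\sqrt{T\log N})$ over $T$ steps and left unknown systems open. We require only that the map lie in a family of $M$ models. We also allow an unmeasured zero-mean noise on top of their replayable adversarial disturbance. Our algorithm keeps the state uniformly bounded and has expected regret $O(\sqrt{T\log N}+\sqrt{dT\log(MT)})$, where $d$ is the information gain of the family and vanishes for a known system. With $n_\theta$ unknown parameters entering linearly, the regret is $O(\sqrt{T\log N}+n_\theta\sqrt T\log T)$. The additional term is optimal in the worst case up to a logarithmic factor. Without the zero-mean condition, two scalar linear models already force regret $\Omega(T^{2/3}/\log T)$.

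**Keywords:** Online control, switching control, experts problem, unknown dynamics

## 1. Introduction

In this paper, we consider a supervisor that switches among finitely many feedback controllers when neither the future costs nor the system itself is known. Uncertainty about the system is the original motivation for supervisory control (Morse, 1996; Hespanha et al., 2003), whose classical guarantees concern stability. Our goal is a finite-time bound on regret, the excess cost over the best candidate in hindsight.

Without a model, the problem can be treated as an adversarial bandit. This gives regret $\widetilde O(N^{1/3}T^{2/3})$ for $N$ controllers and horizon $T$ (Lin et al., 2023; Li et al., 2023). With an exact model and revealed cost functions, Nakamura et al. (2026) improved the rate to $O(\sqrt{T\log N})$ while keeping the state bounded. The same rate is known for Markov decision processes with revealed transition kernels (Abbasi-Yadkori et al., 2013) and for known linear systems with convex costs (Xu, 2026). All three results rely on exact simulation of the controllers that are not in use, and Nakamura et al. name unknown systems as future work.

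Existing guarantees for unknown systems address other settings. Cassel et al. (2022) obtain $\widetilde O(\sqrt T)$ regret for linear systems with stochastic noise and adversarial convex costs, using freely chosen inputs. For nonlinear systems, Kakade et al. (2020) use episodic resets, Sukhija et al. (2024) treat a fixed cost, and Lin et al. (2024) bound local regret. Sun and Jadbabaie (2026) study supervisory switching among candidate linear models. We know of no $\sqrt T$ guarantee with logarithmic dependence on $N$ for a single trajectory of an unknown nonlinear system under adversarial nonconvex costs.

This paper gives such a guarantee. Our main result is that the price of not knowing the system is an additive term with no dependence on $N$. The learner only switches among the candidates, and it needs no resets, probing inputs, or persistent excitation. Candidates outside the comparison class need not be incrementally stable for the true system. For a known system, we recover the theorem of Nakamura et al. up to an absolute constant. Two lower bounds show that the additive term is nearly optimal and that our condition on the unmeasured noise cannot be dropped.

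The algorithm scores each controller by its lowest simulated cost over the models consistent with the data. Its components have clear precedents:

- least-squares confidence sets (Russo and Van Roy, 2013);
- optimism under adversarial costs (Neu et al., 2012; Cassel et al., 2022);
- replay of estimated disturbances (Hazan et al., 2020);
- the Shrinking Dartboard sampler (Geulen et al., 2010);
- the dwell-time filter (Nakamura et al., 2026).

The obstacle to combining them is that the scores depend on the learner's own selections, so lazy sampling no longer preserves the Hedge distribution. The main new step, Proposition 9, bounds the resulting bias by the total perturbation of the scores. We arrange for this perturbation to involve prediction errors only along the actual trajectory, where the data control them.

**Organization:** Section 2 states the problem, Section 3 builds the algorithm, and Section 4 proves the regret bound. Section 5 gives the lower bounds, and Section 6 concludes. The remaining proofs are in the appendices.

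**Notation:** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_{\rm TV}$ for total variation distance. For a distribution $p$ and a function $c$, let $\langle p,c\rangle:=\sum_i p(i)c(i)$. Unlabelled sums over $t$ run from $0$ to $T-1$.

## 2. Problem Formulation

Consider the system
$$x_{t+1}=f(x_t,u_t,w_t)+v_t,\qquad t\ge0, \tag{1}$$
with observed state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, adversarial disturbance $w_t$, and unmeasured noise $v_t$. The map $f$ is unknown.

The learner has controllers $\pi_i:\mathbb R^n\to\mathbb R^m$, indexed by $i\in\mathcal P:=\{1,\dots,N\}$ with $N\ge2$. At time $t$, it selects $I_t\in\mathcal P$, applies $u_t=\pi_{I_t}(x_t)$, pays $c_t(x_t,u_t)$, and then sees the function $c_t$. The horizon $T\ge2$ and all constants in the assumptions are known.

**Assumption 1 (Oblivious adversary and noise).** The sequences $\{w_t\}$ and $\{c_t\}$ are deterministic, and $\|w_t\|\le W$. The process $\{v_t\}$ is independent of the learner's randomization and satisfies $\|v_t\|\le V$ and $\mathbb E[v_t\mid v_0,\dots,v_{t-1}]=0$.

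The law of the noise is unknown and may vary with time. The case $V=0$ is allowed, and then the environment is entirely nonstochastic. Sequences with $\|w_t\|\le W$ and $\|v_t\|\le V$ are called *admissible*.

**Assumption 2 (Cost functions).** There are $L_{c1},L_{c2}\ge0$, not both zero, such that for all $t,x,x',u,u'$,
$$|c_t(x,u)-c_t(x',u')|\le\big[L_{c1}\{\max(\|x\|,\|x'\|)+\max(\|u\|,\|u'\|)\}+L_{c2}\big](\|x-x'\|+\|u-u'\|).$$

We use the stability notions of Li et al. (2023), with fixed constants $\kappa,\kappa_\delta\ge1$, $\rho,\rho_\delta\in(0,1)$, and $B\ge0$.

**Definition 1 (E-ISS).** A controller $\pi$ is exponentially input-to-state stable for a map $g$ if every solution of $\xi_{t+1}=g(\xi_t,\pi(\xi_t),w_t)+v_t$ driven by an admissible sequence satisfies $\|\xi_t\|\le\kappa\rho^t\|\xi_0\|+B$.

**Definition 2 ($\delta$-ES).** It is incrementally exponentially stable for $g$ if any two solutions driven by the same admissible sequence satisfy $\|\xi_t-\xi'_t\|\le\kappa_\delta\rho_\delta^t\|\xi_0-\xi'_0\|$.

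**Assumption 3 (Candidate controllers).** Every $\pi_i$ is $L_\pi$-Lipschitz and E-ISS for $f$, and $\|\pi_i(0)\|\le\bar\pi_0$, where $\bar\pi_0>0$.

Fix an integer dwell time $\tau$ with $\kappa\rho^\tau<1$. Write $U(R):=(1+L_\pi)R+\bar\pi_0$, and set
$$\begin{aligned}
X_c&:=\kappa\|x_0\|+B, & X&:=X_c+\frac{\kappa B}{1-\kappa\rho^\tau},\\
\Delta_c&:=2(L_{c1}U(X_c)+L_{c2})U(X_c), & \Delta_X&:=2(L_{c1}U(X)+L_{c2})U(X),\\
L&:=(L_{c1}U(X)+L_{c2})(1+L_\pi), & G&:=\frac{\kappa_\delta}{1-\rho_\delta},\qquad \alpha:=LG(X+X_c).
\end{aligned}$$

By Assumptions 2 and 3, the function $x\mapsto c_t(x,\pi_i(x))$ is $L$-Lipschitz on $\{\|x\|\le X\}$. It differs from $c_t(0,0)$ by at most $\Delta_X/2$ on that ball, and by at most $\Delta_c/2$ on $\{\|x\|\le X_c\}$. Adding a constant to $c_t$ does not affect regret, so we normalize $c_t(0,0)=\Delta_c/2$. Then
$$0\le c_t(x,\pi_i(x))\le\Delta_c\qquad\text{whenever }\|x\|\le X_c. \tag{2}$$

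Prior knowledge of $f$ is described on the operating region
$$\mathcal D:=\{(x,\pi_i(x),w):\|x\|\le X,\ i\in\mathcal P,\ \|w\|\le W\}.$$

**Assumption 4 (Model family).** The learner knows maps $\{f_\theta\}_{\theta\in\Theta}$, with $|\Theta|=M<\infty$, and a set $\mathcal C\subseteq\Theta\times\mathcal P$ of *certified pairs*, such that:

(a) For some unknown $\theta_*\in\Theta$, $\|f-f_{\theta_*}\|\le\varepsilon$ on $\mathcal D$.

(b) For all $\theta,\theta'\in\Theta$, $\|f_\theta-f_{\theta'}\|\le D$ on $\mathcal D$.

(c) If $(\theta,i)\in\mathcal C$, then $\pi_i$ is E-ISS and $\delta$-ES for $f_\theta$. Every model belongs to at least one certified pair.

The tolerance $\varepsilon$ allows unmodelled dynamics. It also lets us treat continuous families by discretization.

**Assumption 5 (Replayability).** After step $t$, the learner can evaluate $f_\theta(\cdot,\cdot,w_t)$ for every $\theta\in\Theta$.

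This holds if $w_t$ is measured after the fact, as with weather or load data. It also holds if $w_t$ can be recovered from noise-free state coordinates whose dynamics are known.

Let $c_t^{(i)}$ be the cost at time $t$ when (1) is run from $x_0$ under $\pi_i$ with the realized $\{w_t,v_t\}$. With $\mathcal P_*:=\{i:(\theta_*,i)\in\mathcal C\}$, the expected regret is
$$R_T:=\mathbb E\Big[\sum_t c_t(x_t,u_t)-\min_{i\in\mathcal P_*}\sum_t c_t^{(i)}\Big].$$
If all pairs are certified, then $\mathcal P_*=\mathcal P$. The setting of Nakamura et al. (2026) is the case in which $f$ is the only model, all pairs are certified, and $V=0$. Their replayability assumption then implies Assumption 5, and their $\beta W$ is our $B$.

We measure the difficulty of learning the model by a version of the generalized eluder dimension of Agarwal et al. (2023). Put
$$\gamma:=D^2+8V^2\log(2MT)+2\varepsilon^2T.$$

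**Definition 3 (Information gain).** The information gain of the family is
$$\max_{\theta'\in\Theta}\ \sup_{z_0,\dots,z_{T-1}\in\mathcal D}\ \sum_t\max_{\theta\in\Theta}\frac{\|f_\theta(z_t)-f_{\theta'}(z_t)\|^2}{\gamma+\sum_{s\le t}\|f_\theta(z_s)-f_{\theta'}(z_s)\|^2},$$
with $0/0:=0$. It is at most $T$. We let $d\in[0,T]$ be any known upper bound on it.

The following bounds are proved in Appendix A.

**Lemma 4.** The information gain is at most $(M-1)\log(1+T)$. Suppose that $f_\theta(z)=f^{\rm nom}(z)+\Phi(z)\theta$, where $\theta\in\mathbb R^{n_\theta}$, $\|\theta\|\le D/2$, and $\|\Phi(z)\|\le1$ on $\mathcal D$. Then the information gain is also at most $n_\theta\log(1+T)$.

## 3. Algorithm Design

The algorithm has a learning rate $\eta>0$ and an integer block length $b\ge1$. Block $k\ge0$ is $\mathcal T_k:=\{kb,\dots,\min((k+1)b,T)-1\}$, and $k(t):=\lfloor t/b\rfloor$. The set of models is frozen within a block, but the controller may still change there.

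### 3.1. Model Elimination

Let $z_t:=(x_t,u_t,w_t)$ and $\mathcal L_t(\theta):=\sum_{s<t}\|x_{s+1}-f_\theta(z_s)\|^2$. Starting from $\Theta_0:=\Theta$, define
$$\Theta_k:=\Big\{\theta\in\Theta_{k-1}:\mathcal L_{kb}(\theta)\le\min_{\theta'\in\Theta_{k-1}}\mathcal L_{kb}(\theta')+\gamma\Big\}. \tag{3}$$
The *active* controllers in block $k$ are
$$\mathcal P_k:=\{i:(\theta,i)\in\mathcal C\text{ for some }\theta\in\Theta_k\}.$$
Both sequences of sets are nested and nonempty. For the analysis, define the prediction errors along the actual trajectory by
$$\omega_t:=\max_{\theta\in\Theta_{k(t)}}\|f_\theta(z_t)-f(z_t)\|,\qquad \Omega_T:=\sum_t\omega_t .$$

The next result is proved in Appendix B.

**Proposition 5 (Prediction error).** Suppose that Assumptions 1, 4, and 5 hold and that the learner keeps $\|x_t\|\le X$. Then there is an event $\mathcal E$ of probability at least $1-1/T$ on which $\theta_*\in\Theta_k$ for all $k$. If $V=0$, this event is certain. Moreover,
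$$\mathbb E[\Omega_T]\le\bar\Omega_T:=\varepsilon T+(2db+1)D+\sqrt{18\gamma dT}. \tag{4}$$

### 3.2. Reduction to the Experts Problem

Order $\Theta$ arbitrarily, and let $\theta_k$ be the first element of $\Theta_k$. Let $\hat v_t$ be the Euclidean projection of $x_{t+1}-f_{\theta_{k(t)}}(z_t)$ onto the ball of radius $V$. Since $v_t$ lies in this ball,
$$\|\hat v_t-v_t\|\le\omega_t. \tag{5}$$
The same estimate $\hat v_t$ is replayed in every model.

**Definition 6 (Optimistic counterfactual costs).** For $(\theta,i)\in\mathcal C$, set $\hat y_0^{\theta,i}:=x_0$ and
$$\hat y_{t+1}^{\theta,i}:=f_\theta\big(\hat y_t^{\theta,i},\pi_i(\hat y_t^{\theta,i}),w_t\big)+\hat v_t .$$
For $i\in\mathcal P_{k(t)}$, the *computed cost* is
$$\hat c_t(i):=\min\big\{c_t\big(\hat y_t^{\theta,i},\pi_i(\hat y_t^{\theta,i})\big):\theta\in\Theta_{k(t)},\ (\theta,i)\in\mathcal C\big\}.$$
The *ideal* states $\bar y_t^{\theta,i}$ and costs $\bar c_t(i)$ are given by the same formulas with $v_t$ in place of $\hat v_t$.

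The ideal quantities appear only in the analysis. By E-ISS, both kinds of simulated states have norm at most $X_c$. Hence $\hat c_t(i),\bar c_t(i)\in[0,\Delta_c]$ by (2).

We compare trajectories with the following standard consequence of $\delta$-ES, proved in Appendix C.

**Lemma 7.** Let $(\theta,i)\in\mathcal C$. Suppose that $\xi_{j+1}=f_\theta(\xi_j,\pi_i(\xi_j),w_j)+v_j+r_j$ for $s\le j<t$. Then
$$\|\xi_t-\bar y_t^{\theta,i}\|\le\kappa_\delta\rho_\delta^{t-s}\|\xi_s-\bar y_s^{\theta,i}\|+\sum_{j=s}^{t-1}\kappa_\delta\rho_\delta^{t-1-j}\|r_j\| .$$

Let $e_t:=\max_{i\in\mathcal P_{k(t)}}|\hat c_t(i)-\bar c_t(i)|$. Apply Lemma 7 to $\xi=\hat y^{\theta,i}$ with $s=0$. Together with (5), this gives $e_t\le L\sum_{j<t}\kappa_\delta\rho_\delta^{t-1-j}\omega_j$, and therefore
$$\sum_te_t\le LG\,\Omega_T. \tag{6}$$
Thus $e_t$ is controlled even for controllers that visit regions where the models are still inaccurate.

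We run Hedge (Freund and Schapire, 1997) on the computed costs:
$$p_t(i)\propto\exp\Big(-\eta\sum_{s<t}\hat c_s(i)\Big),\qquad i\in\mathcal P_{k(t)}. \tag{7}$$
Its usual bound survives the removal of controllers, as Appendix C verifies.

**Proposition 8 (Regret of Hedge).** On every sample path, each controller $i$ that is active in the last block satisfies
$$\sum_t\langle p_t,\hat c_t\rangle-\sum_t\hat c_t(i)\le\frac{\log N}{\eta}+\frac{\eta T\Delta_c^2}{8}.$$

### 3.3. Lazy Sampling

The tentative selection $J_t$ is generated as follows.

- At the first step of a block, draw $J_t$ afresh from $p_t$.
- At any other step, keep $J_t=J_{t-1}$ with probability $\exp(-\eta\hat c_{t-1}(J_{t-1}))$. Otherwise, draw $J_t$ from $p_t$.

For losses fixed in advance, this rule gives $J_t\sim p_t$. Here $\hat v_t$ depends on earlier selections, so that conclusion is unavailable. The next proposition replaces it and is proved in Appendix D.

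**Proposition 9 (Lazy sampling with selection-dependent losses).** Let $N_J:=\#\{1\le t<T:J_t\ne J_{t-1}\}$ and $\chi:=\eta\Delta_cb$. Then
$$\mathbb E[N_J]\le\eta\Delta_cT+\lceil T/b\rceil-1$$
and
$$\mathbb E\sum_t\bar c_t(J_t)\le\mathbb E\sum_t\langle p_t,\hat c_t\rangle+(1+\chi)\Big(1+\frac\chi2\Big)\mathbb E\sum_te_t. \tag{8}$$

### 3.4. Dwell-Time Filter

We pass $J_t$ through the filter of Nakamura et al. (2026). Set $I_0:=J_0$. For $t\ge1$, let $s<t$ be the latest time at which the applied controller changed, with $s=0$ if it never has. Set
$$I_t:=\begin{cases}I_{t-1}&\text{if }t-s<\tau,\\ J_t&\text{otherwise.}\end{cases} \tag{9}$$
The following properties are due to those authors. Appendix E includes a proof for completeness.

**Proposition 10 (Dwell-time filter).** Under Assumption 3, the following hold for every admissible sequence and every tentative sequence.

(a) $\|x_t\|\le X$ for all $t\le T$.

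(b) The number $N_I$ of applied switches is at most $N_J$.

(c) For each $t$, there is $s\ge0$ with $t-\tau<s\le t$ and $I_t=J_s$.

Algorithm 1 collects the four components.

> **Algorithm 1: Optimistic Hedge with lazy sampling and dwell-time filter**
>
> **Input:** horizon $T$, dwell time $\tau$, learning rate $\eta$, block length $b$.
>
> Set $\Theta_0=\Theta$ and $\hat y_0^{\theta,i}=x_0$ for $(\theta,i)\in\mathcal C$. For $t=0,\dots,T-1$:
>
> 1. If $t=kb$ with $k\ge1$, update $\Theta_k$ by (3) and remove the inactive controllers.
> 2. Compute $p_t$ by (7), sample $J_t$ as in Section 3.3, and obtain $I_t$ from (9).
> 3. Apply $u_t=\pi_{I_t}(x_t)$, receive $c_t$, and compute $\hat c_t$.
> 4. Observe $x_{t+1}$, compute $\hat v_t$, and update $\mathcal L_{t+1}$ and the states $\hat y^{\theta,i}_{t+1}$.

## 4. Regret Guarantee

We now state the main result.

**Theorem 11.** Suppose that Assumptions 1–5 hold. For any $\eta>0$ and integer $b\ge1$, Algorithm 1 keeps $\|x_t\|\le X$ for all $t\le T$, and
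$$R_T\le\frac{\log N}{\eta}+\eta T\Delta_c(\alpha+\tau\Delta_c)+(\alpha+2\tau\Delta_X)\Big(\Big\lceil\frac Tb\Big\rceil-1\Big)+(2+\eta\Delta_cb)^2LG\,\bar\Omega_T+\Delta_c, \tag{10}$$
where $\bar\Omega_T$ is defined in (4). The last term can be omitted if $V=0$.

In particular, let $T\ge\log N$, $\eta=\Delta_c^{-1}\sqrt{T^{-1}\log N}$, and $b=\big\lceil\sqrt{T/(d+\log N)}\big\rceil$. Then
$$R_T=O\Big(\sqrt{T\log N}+\sqrt{dT\log(MT)}+\varepsilon T\sqrt{1+d}\Big). \tag{11}$$
The implied constant depends only on $\alpha,\tau,\Delta_X,L,G,D$, and $V$.

**Proof.** The state bound is Proposition 10(a), so Proposition 5 applies. Write $n_b:=\lceil T/b\rceil-1$ and $\chi:=\eta\Delta_cb$. We split the regret as
$$\begin{aligned}
R_T={}&\mathbb E\sum_t\big(c_t(x_t,u_t)-\bar c_t(J_t)\big)+\mathbb E\sum_t\big(\bar c_t(J_t)-\langle p_t,\hat c_t\rangle\big)\\
&+\mathbb E\Big[\sum_t\langle p_t,\hat c_t\rangle-\min_{i\in\mathcal P_*}\sum_tc_t^{(i)}\Big].
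\end{aligned} \tag{12}$$

*First term.* Call $t$ regular if $I_t\in\mathcal P_{k(t)}$. For a regular $t$, let $\theta$ attain the minimum defining $\bar c_t(I_t)$. Let $s\le t$ be the latest applied switch, or $0$ if there is none.

Between $s$ and $t$, the actual state satisfies the recursion of Lemma 7 for the pair $(\theta,I_t)$, with $r_j=f(z_j)-f_\theta(z_j)$. The model sets are nested, so $\|r_j\|\le\omega_j$. The gap $\|x_s-\bar y_s^{\theta,I_t}\|$ is at most $X+X_c$, and it is zero if $s=0$. Hence
$$c_t(x_t,u_t)-\bar c_t(I_t)\le L\kappa_\delta\rho_\delta^{t-s}(X+X_c)\mathbf 1_{\{s>0\}}+L\sum_{j<t}\kappa_\delta\rho_\delta^{t-1-j}\omega_j .$$
Summed over regular times, the right side is at most $\alpha N_I+LG\Omega_T$.

At a regular time, replacing $\bar c_t(I_t)$ by $\bar c_t(J_t)$ costs at most $\Delta_c$, and only if $I_t\neq J_t$. By Proposition 10(c), such a mismatch requires a tentative switch in $\{t-\tau+2,\dots,t\}$. There are therefore at most $(\tau-1)N_J$ mismatches.

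If $t$ is not regular, the time $s$ in Proposition 10(c) lies in an earlier block. A block other than the first then starts in $\{t-\tau+2,\dots,t\}$. There are at most $(\tau-1)n_b$ such times, and each contributes at most $\Delta_X$.

Using $N_I\le N_J$ and Propositions 5 and 9, the first term of (12) is at most
$$\big(\alpha+(\tau-1)\Delta_c\big)(\eta\Delta_cT+n_b)+(\tau-1)\Delta_Xn_b+LG\bar\Omega_T. \tag{13}$$

*Second term.* By (8), (6), and (4), this term is at most
$$(1+\chi)(1+\chi/2)LG\bar\Omega_T. \tag{14}$$

*Third term.* Fix a sample path in $\mathcal E$ and any $i\in\mathcal P_*$. Then $\theta_*$ is never eliminated, so $i$ stays active. The true trajectory under $\pi_i$ has norm at most $X_c$. It therefore satisfies the recursion of Lemma 7 for $(\theta_*,i)$ with $\|r_j\|\le\varepsilon$. It follows that
$$\hat c_t(i)\le\bar c_t(i)+e_t\le c_t\big(\bar y_t^{\theta_*,i},\pi_i(\bar y_t^{\theta_*,i})\big)+e_t\le c_t^{(i)}+LG\varepsilon+e_t .$$
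We combine this with Proposition 8 and (6), taking $i$ to be the minimizer on the given path. Outside $\mathcal E$, the last bracket in (12) is at most $\Delta_cT$ by (2). The third term is thus at most
$$\frac{\log N}{\eta}+\frac{\eta T\Delta_c^2}{8}+LG\varepsilon T+LG\bar\Omega_T+\Delta_cT\,\mathbb P[\mathcal E^c]. \tag{15}$$

Now add (13)–(15). Since $\varepsilon T\le\bar\Omega_T$, $\Delta_c\le\Delta_X$, and $3+(1+\chi)(1+\chi/2)\le(2+\chi)^2$, we obtain (10).

For the stated tuning, we have $\chi\le2$ and $n_b\le\sqrt{T(d+\log N)}$. Also $db\le\sqrt{dT}+d\le2\sqrt{dT}$. Substituting these bounds and the definition of $\gamma$ gives (11). $\blacksquare$

For a known system, take $M=1$, $V=\varepsilon=D=d=0$, and $b=T$. Then (10) becomes
$$R_T\le\frac{\log N}{\eta}+\eta T\Delta_c(\alpha+\tau\Delta_c).$$
This is Theorem 8 of Nakamura et al. (2026), with the same $X$, $\alpha$, and $\Delta_c$, up to a factor of at most four in the second term. For unknown systems, we obtain the following rates.

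**Corollary 12.** Suppose that Assumptions 1–3 hold, that every candidate is $\delta$-ES for $f$, and that $T\ge\log N$. In each case below, suppose that Assumption 5 holds for the stated family. Then Algorithm 1 keeps $\|x_t\|\le X$ and can be tuned to achieve the following regret against all $N$ candidates.

(a) If $f$ belongs to a known family of $M$ maps that differ by at most $D$ on $\mathcal D$, then
$$R_T=O\big(\sqrt{T\log N}+\sqrt{MT}\log(MT)\big).$$

(b) Let $f(z)=f^{\rm nom}(z)+\Phi(z)\theta^\circ$, where $f^{\rm nom}$ and $\Phi$ are known, $\|\Phi\|\le1$ on $\mathcal D$, and the unknown $\theta^\circ\in\mathbb R^{n_\theta}$ satisfies $\|\theta^\circ\|\le D/2$. Then
$$R_T=O\big(\sqrt{T\log N}+n_\theta\sqrt T\log T\big).$$

**Proof.** Discard every model for which some candidate fails to be E-ISS or $\delta$-ES with the given constants. The true map remains, and all remaining pairs can be certified. Part (a) follows from (11) with $\varepsilon=0$ and Lemma 4.

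For (b), set $\varepsilon:=D/(2T)$, and let $\Theta$ be a maximal $\varepsilon$-separated subset of the remaining parameters. Maximality gives Assumption 4(a), and a comparison of volumes gives $M\le(1+2T)^{n_\theta}$. Apply (11) with $d=\min\{T,n_\theta\log(1+T)\}$. $\blacksquare$

Part (b) permits nonlinear features $\Phi$. After rescaling, it also covers linear systems with unknown matrices, with $n_\theta=n(n+m)$.

## 5. Lower Bounds

The term $\sqrt{T\log N}$ is inherited from the experts problem (Cesa-Bianchi and Lugosi, 2006). That problem is the special case in which $\pi_i$ outputs the $i$th unit vector and the cost is a diagonal quadratic form in the input. We now examine the identification term and the zero-mean condition. Both results are proved in Appendix F.

**Theorem 13 (Price of identification).** Let $q\ge1$ and $K\ge2$ be integers, and let $T-1\ge q^2K$. There is a linearly parametrized family with $n_\theta=qK$ and $M=N=K^q$ with the following properties. Assumptions 1–5 hold with $\varepsilon=0$, all pairs certified, and absolute stability, cost, and noise constants. For every algorithm, some member of the family gives
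$$R_T\ge\frac{q\sqrt{K(T-1)}}{280}.$$

On this family, Theorem 11 and Lemma 4 give $O(q\sqrt{KT}\log T)$, so the two bounds differ by a factor $O(\log T)$. The choice $q=1$ gives $\Omega(\sqrt{MT})$, and $K=2$ gives $\Omega(n_\theta\sqrt T)$. Thus the identification terms in both parts of Corollary 12 are optimal in the worst case up to a logarithm.

**Theorem 14 (Unmeasured adversarial disturbances).** For every sufficiently large $T$, there is $a\in(0,1/8]$ with the following property. Consider the two scalar models
$$x_{t+1}=(1+\sigma a)u_t+v_t,\qquad\sigma\in\{-1,1\},\qquad x_0=-\tfrac12,$$
the two constant controllers $u=\pm1$, and the fixed cost $c_t(x,u)=(x-u+\frac12)^2$. For every algorithm, there are $\sigma$ and a deterministic sequence with $|v_t|\le1/4$ such that
$$R_T\ge\frac{(T-1)^{2/3}}{144\lceil\log_2T\rceil}.$$

This example satisfies every assumption of Theorem 11 except the zero-mean condition. If $\sigma$ were known, $v_t$ could be recovered and the theorem of Nakamura et al. would give $O(\sqrt T)$. One unknown bit therefore raises the exponent to the value $2/3$ that bandit algorithms attain without any model.

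## 6. Conclusion

We extended the $O(\sqrt{T\log N})$ guarantee for online switching control to unknown nonlinear systems, with the same state bound. The extension costs an additive identification term that is nearly optimal in the worst case. Adversarial disturbances are compatible with this rate when they can be replayed, whereas unmeasured ones can force regret of order $T^{2/3}$ up to a logarithm.

Two limitations remain. Every candidate must be E-ISS for the true system. In addition, Algorithm 1 needs stability certificates for the models and simulates up to $NM$ trajectories, so the discretization in Corollary 12(b) is exponential in $n_\theta$. Allowing destabilizing candidates and finding an efficient implementation are natural next steps.

## Appendix A. Proof of Lemma 4

Both claims are trivial if $D=0$, so let $D>0$. Fix $\theta'$ and a sequence $\{z_t\}$ in $\mathcal D$.

For $\theta\ne\theta'$, put $a_t:=\|f_\theta(z_t)-f_{\theta'}(z_t)\|^2\le D^2\le\gamma$. The inequality $1-1/x\le\log x$ gives
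$$\sum_t\frac{a_t}{\gamma+\sum_{s\le t}a_s}\le\log\frac{\gamma+\sum_ta_t}{\gamma}\le\log(1+T).$$
Bounding the maximum over $\theta$ by the sum over $\theta\neq\theta'$ proves the first claim.

The second claim uses the familiar determinant argument (Abbasi-Yadkori et al., 2011). Let $\Lambda_t:=I+\sum_{s\le t}\Phi(z_s)^\top\Phi(z_s)$ and $h:=\theta-\theta'$. Since $\|h\|^2\le D^2\le\gamma$, the $t$th ratio in Definition 3 is at most
$$\frac{h^\top(\Lambda_t-\Lambda_{t-1})h}{h^\top\Lambda_th}\le\operatorname{tr}\big(\Lambda_t^{-1}(\Lambda_t-\Lambda_{t-1})\big)\le\log\det\Lambda_t-\log\det\Lambda_{t-1}.$$
The last step is concavity of $\log\det$. The sum telescopes to at most $n_\theta\log(1+T)$, because $\Lambda_{-1}=I$ and $\Lambda_{T-1}\preceq(1+T)I$. $\blacksquare$

## Appendix B. Proof of Proposition 5

Put $g_\theta:=f_\theta-f$, $A_t(\theta):=\sum_{s<t}\|g_\theta(z_s)\|^2$, and $\zeta:=4V^2\log(2MT)$. Let $\mathcal E$ be the event that
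$$2\Big|\sum_{s<t}v_s^\top g_\theta(z_s)\Big|\le\tfrac12A_t(\theta)+\zeta\qquad\text{for all }t\le T\text{ and }\theta\in\Theta.$$
This event is certain if $V=0$.

Let $V>0$. Given the learner's entire random seed and $v_0,\dots,v_{s-1}$, the point $z_s$ is fixed and $v_s$ has mean zero. By Hoeffding's lemma,
$$\exp\Big(\lambda\sum_{s<t}v_s^\top g_\theta(z_s)-\tfrac12\lambda^2V^2A_t(\theta)\Big)$$
is a nonnegative supermartingale starting at one. By Ville's maximal inequality, it reaches $2MT$ with probability at most $1/(2MT)$. Taking $\lambda=\pm1/(2V^2)$ and a union bound gives $\mathbb P[\mathcal E]\ge1-1/T$.

Since $x_{s+1}-f_\theta(z_s)=v_s-g_\theta(z_s)$, on $\mathcal E$ we have
$$\tfrac12A_t(\theta)-\zeta\le\mathcal L_t(\theta)-\sum_{s<t}\|v_s\|^2\le\tfrac32A_t(\theta)+\zeta. \tag{16}$$
Moreover, $A_t(\theta_*)\le\varepsilon^2T$ because $z_s\in\mathcal D$. Hence, for every $\theta$,
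$$\mathcal L_t(\theta_*)-\mathcal L_t(\theta)\le\tfrac32\varepsilon^2T+2\zeta\le\gamma,$$
so $\theta_*$ is never eliminated.

Each $\theta\in\Theta_k$ then satisfies $\mathcal L_{kb}(\theta)\le\mathcal L_{kb}(\theta_*)+\gamma$, and (16) yields $A_{kb}(\theta)\le4\gamma$. By the triangle inequality and $\varepsilon^2T\le\gamma/2$,
$$\sum_{s<kb}\|f_\theta(z_s)-f_{\theta_*}(z_s)\|^2\le(2\sqrt\gamma+\varepsilon\sqrt T)^2\le8\gamma. \tag{17}$$

It remains to sum the errors. Define
$$\tilde\omega_t:=\max_{\theta\in\Theta_{k(t)}}\|f_\theta(z_t)-f_{\theta_*}(z_t)\|,\qquad Y_k:=\sum_{t\in\mathcal T_k}\tilde\omega_t^2 .$$
Then $\tilde\omega_t\le D$ and $\omega_t\le\tilde\omega_t+\varepsilon$. Let $Q_k$ be the contribution of block $k$ to the sum in Definition 3, evaluated at $\theta'=\theta_*$ and the actual points $z_t$. Thus $\sum_kQ_k\le d$.

On $\mathcal E$, inequality (17) shows that for $t\in\mathcal T_k$ and $\theta\in\Theta_k$, the denominator in Definition 3 is at most $9\gamma+Y_k$. Consequently,
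$$Y_k\le Q_k(9\gamma+Y_k).$$
At most $2d$ blocks have $Q_k>1/2$, and each contributes at most $bD$ to $\sum_t\tilde\omega_t$. Every other block has $Y_k\le18\gamma Q_k$. By the Cauchy–Schwarz inequality, these other blocks together contribute at most $\sqrt{18\gamma dT}$.

Outside $\mathcal E$, we use $\sum_t\tilde\omega_t\le DT$, which adds at most $D$ to the expectation. This proves (4). $\blacksquare$

## Appendix C. Proofs of Lemma 7 and Proposition 8

**Lemma 7.** For $s\le j\le t$, start the unperturbed recursion from $\xi_j$ at time $j$, and let $\xi^{[j]}$ be its state at time $t$. Then $\xi^{[t]}=\xi_t$. The trajectories defining $\xi^{[j+1]}$ and $\xi^{[j]}$ differ by $r_j$ at time $j+1$. Thus $\delta$-ES gives
$$\|\xi^{[j+1]}-\xi^{[j]}\|\le\kappa_\delta\rho_\delta^{t-1-j}\|r_j\|,\qquad\|\xi^{[s]}-\bar y_t^{\theta,i}\|\le\kappa_\delta\rho_\delta^{t-s}\|\xi_s-\bar y_s^{\theta,i}\|.$$
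The triangle inequality finishes the proof. $\blacksquare$

**Proposition 8.** Let $Z_t$ be the sum of the unnormalized weights in (7), with $Z_T$ summed over the last active set. Removing controllers can only decrease this sum. Hoeffding's lemma therefore gives
$$Z_{t+1}\le Z_t\langle p_t,e^{-\eta\hat c_t}\rangle\le Z_t\exp\big(-\eta\langle p_t,\hat c_t\rangle+\eta^2\Delta_c^2/8\big).$$
Iterate, and use $Z_0\le N$ and $Z_T\ge\exp(-\eta\sum_t\hat c_t(i))$. $\blacksquare$

## Appendix D. Proof of Proposition 9

Within a block, the conditional probability of resampling is at most $1-e^{-\eta\Delta_c}\le\eta\Delta_c$, whatever the history. There are $\lceil T/b\rceil-1$ block boundaries. This proves the bound on $\mathbb E[N_J]$.

To prove (8), fix a block $k$. Condition on the entire noise sequence and on the learner's random choices before time $kb$. By Assumption 1, this does not affect the law of its later randomization.

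Under this conditioning, $\Theta_k$, $\mathcal P_k$, $p_{kb}$, and all the ideal costs $\bar c_t$ for $t\in\mathcal T_k$ are deterministic. The quantities $\hat c_t$, $e_t$, and $p_{t+1}$ are functions of $J_{kb},\dots,J_t$. All expectations below are conditional, and we write
$$E_t:=\sum_{s=kb}^te_s,\qquad E:=\sum_{s\in\mathcal T_k}e_s .$$

*An ideal chain.* For $t\in\mathcal T_k$, define
$$\bar p_t(i)\propto p_{kb}(i)\exp\Big(-\eta\sum_{s=kb}^{t-1}\bar c_s(i)\Big).$$
Let $\bar J_t$ follow the sampling rule of Section 3.3 with $(\bar c,\bar p)$ in place of $(\hat c,p)$. Then $\bar J_t\sim\bar p_t$ by induction. Indeed, with $Z:=\langle\bar p_t,e^{-\eta\bar c_t}\rangle$,
$$\mathbb P[\bar J_{t+1}=i]=\bar p_t(i)e^{-\eta\bar c_t(i)}+(1-Z)\bar p_{t+1}(i)=\bar p_{t+1}(i).$$

*Comparing the distributions.* For a distribution $p$ and a vector $h$, let $p^\lambda(i)\propto p(i)e^{\lambda h(i)}$. Then
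$$\sum_i\Big|\frac{d}{d\lambda}p^\lambda(i)\Big|=\sum_ip^\lambda(i)\,|h(i)-\langle p^\lambda,h\rangle|\le\sqrt{\operatorname{Var}_{p^\lambda}(h)}\le\max_i|h(i)|.$$
Take $p=\bar p_t$ and $h=\eta\sum_{s=kb}^{t-1}(\bar c_s-\hat c_s)$, and integrate over $\lambda\in[0,1]$. With $E_{kb-1}:=0$, this gives
$$\|p_t-\bar p_t\|_{\rm TV}\le\eta E_{t-1}/2. \tag{18}$$
Since $\bar c_t$ takes values in $[0,\Delta_c]$, on every sample path
$$\sum_{t\in\mathcal T_k}\langle\bar p_t,\bar c_t\rangle\le\sum_{t\in\mathcal T_k}\Big(\langle p_t,\hat c_t\rangle+e_t+\frac{\eta\Delta_cE}{2}\Big)\le\sum_{t\in\mathcal T_k}\langle p_t,\hat c_t\rangle+\Big(1+\frac\chi2\Big)E. \tag{19}$$

*Coupling the chains.* Set $\bar J_{kb}=J_{kb}$. As long as the two paths agree, draw their next values from a maximal coupling of their transition laws. After they separate, continue them independently. Each process keeps its own law under this construction.

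Suppose that the paths agree through time $t$, with $J_t=j$ and $t+1\in\mathcal T_k$. Put $a:=e^{-\eta\hat c_t(j)}$ and $\bar a:=e^{-\eta\bar c_t(j)}$, and let $\delta_j$ be the point mass at $j$. The difference between the two transition laws is
$$(a-\bar a)(\delta_j-p_{t+1})+(1-\bar a)(p_{t+1}-\bar p_{t+1}).$$
We have $|a-\bar a|\le\eta e_t$ and $1-\bar a\le\eta\Delta_c$. By (18), given the joint past, the paths separate at time $t+1$ with probability at most
$$\eta e_t+\eta^2\Delta_cE_t/2 .$$
Taking expectations and summing over the block yields
$$\mathbb P[J_t\ne\bar J_t\text{ for some }t\in\mathcal T_k]\le\eta(1+\chi/2)\,\mathbb E[E].$$
A separation changes the total ideal cost of the block by at most $b\Delta_c$. Hence
$$\mathbb E\sum_{t\in\mathcal T_k}\bar c_t(J_t)\le\sum_{t\in\mathcal T_k}\langle\bar p_t,\bar c_t\rangle+\chi(1+\chi/2)\,\mathbb E[E].$$
Combine this with the expectation of (19), remove the conditioning, and sum over blocks. This gives (8). $\blacksquare$

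## Appendix E. Proof of Proposition 10

Let $s_0:=0$, and let $s_1<s_2<\cdots$ be the applied switching times. Their gaps are at least $\tau$, so E-ISS gives $\|x_{s_{j+1}}\|\le\kappa\rho^\tau\|x_{s_j}\|+B$. By induction,
$$\|x_{s_j}\|\le\|x_0\|+\frac{B}{1-\kappa\rho^\tau}.$$
One more application of E-ISS, from the latest $s_j\le t$, gives (a).

The filter satisfies $I_{s_j}=J_{s_j}$. Thus $J_{s_{j+1}}\ne J_{s_j}$, and each interval $(s_j,s_{j+1}]$ contains a tentative switch. This gives (b).

For (c), take $s=t$ if $t=0$ or the second case of (9) applies. Otherwise, take the latest $s_j<t$. $\blacksquare$

## Appendix F. Proofs of Theorems 13 and 14

In both proofs, we bound the regret from below on average over a random environment. By conditioning on the learner's seed, it suffices to treat deterministic learners. We extend the learner's rule arbitrarily to observation sequences that cannot occur.

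The noise must be bounded, so we use the density $\varphi(y):=\cos^2(\pi y/2)$ on $[-1,1]$. It has mean zero.

**Lemma 15.** Let $\xi_1,\xi_2,\dots$ be independent with density $\varphi$. Let $P$ and $P'$ be the laws of finitely many observations generated by $y_t=m_t+\xi_t$ and $y_t=m'_t+\xi_t$, where $m_t$ and $m'_t$ are functions of $y_1,\dots,y_{t-1}$. If the sum of $(m_t-m'_t)^2$ over all observations is at most $s^2$ on an event $A$, then $|P(A)-P'(A)|\le\pi s/2$.

**Proof.** The function $\sqrt\varphi$, extended by zero, is absolutely continuous, and its derivative has $L^2$ norm $\pi/2$. Translating it by $m$ therefore changes it by at most $\pi|m|/2$ in $L^2$. Hence
$$\int\sqrt{\varphi(y)\varphi(y-m)}\,dy\ge1-\pi^2m^2/8 .$$

First suppose that the bound $s^2$ holds for every observation sequence. We show by induction on the number of observations that the affinity $H:=\int\sqrt{dP\,dP'}$ is at least $1-\pi^2s^2/8$. The first two means differ by a constant $m$. Given $y_1$, the remaining observations satisfy the hypothesis with $s^2-m^2$ in place of $s^2$. Therefore
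$$H\ge\max\Big\{0,1-\frac{\pi^2m^2}8\Big\}\max\Big\{0,1-\frac{\pi^2(s^2-m^2)}8\Big\}\ge1-\frac{\pi^2s^2}8 .$$
By the Cauchy–Schwarz inequality, $\|P-P'\|_{\rm TV}\le\sqrt{2(1-H)}\le\pi s/2$.

In general, replace $m'_t$ by $m_t$ whenever $\sum_{j\le t}(m_j-m'_j)^2>s^2$. The new means depend only on past observations and satisfy the bound everywhere. The new joint density equals that of $P'$ on $A$, so the first case proves the claim. $\blacksquare$

**Proof of Theorem 13.** We adapt the multi-task construction for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24). Put
$$T':=T-1,\qquad h:=\frac{3T'}{2K},\qquad a:=\frac1{3\pi\sqrt h}.$$
For $\mathbf j\in\{1,\dots,K\}^q$, let $u^{\mathbf j}\in\mathbb R^{qK}$ be the concatenation of the standard basis vectors with indices $j_1,\dots,j_q$, divided by $\sqrt q$. The controllers are the constants $u^{\mathbf j}$. The models are $f_\theta(x,u,w)=\theta^\top u$ with $\theta=-qa\,u^{\mathbf j^*}$, one for each $\mathbf j^*$. Under controller $\mathbf j$,
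$$x_{t+1}=-a\,\#\{l:j_l=j^*_l\}+v_t .$$
Take $x_0=0$, $w_t=0$, $c_t(x,u)=x$, and independent $v_t$ with density $\varphi$.

Since $T'\ge q^2K$, we have $\|\theta\|=qa\le1$. Any two trajectories under the same controller and noise coincide after one step and then have norm at most $2$. The assumptions thus hold with $\kappa=\kappa_\delta=V=1$, $\rho=\rho_\delta=1/2$, and $B=D=2$.

Let $n_{l,j}$ count the times $t<T'$ at which the selected controller has $l$th index $j$. The noise cancels in the regret, which equals
$$a\sum_{l=1}^q\big(T'-n_{l,j^*_l}\big).$$

Draw $\mathbf j^*$ uniformly. Fix $l$ and all other coordinates of $\mathbf j^*$. Let $P_j$ be the law of the observations when $j^*_l=j$, and let $P_0$ be the law when coordinate $l$ is omitted from the count in the dynamics. Define $A_j:=\{n_{l,j}\le h\}$.

Because $\sum_jn_{l,j}=T'$, at most $2K/3$ of these events fail on any path. So $K^{-1}\sum_jP_0(A_j)\ge1/3$. On $A_j$, the squared differences between the means under $P_j$ and $P_0$ sum to at most $a^2h$. Lemma 15 gives $P_j(A_j)\ge P_0(A_j)-1/6$, and hence $K^{-1}\sum_jP_j(A_j)\ge1/6$.

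On $A_j$, we also have $T'-n_{l,j}\ge T'/4$. Summing over $l$, the average regret is at least
$$\frac{qaT'}{24}=\frac{q\sqrt{KT'}}{72\pi\sqrt{3/2}}\ge\frac{q\sqrt{KT'}}{280}.\qquad\blacksquare$$

**Proof of Theorem 14.** The disturbance is a bounded version of the multi-scale random walk of Dekel et al. (2014). Put
$$T':=T-1,\qquad\ell:=\lceil\log_2T\rceil,\qquad a:=\frac1{24\,\ell\,(T')^{1/3}},$$
and take $T$ large enough that $aT'\ge1$. Let $S$ be the number of switches, and let $Y_\sigma:=\#\{0\le t<T':u_t=\sigma\}$.

*A pathwise bound.* Both controllers cost $1$ at time zero. With $r_t:=v_t+\frac12\in[\frac14,\frac34]$, the cost at time $t+1$ is
$$(u_t-u_{t+1}+\sigma au_t+r_t)^2 .$$
The fixed controller $-\sigma$ pays $(r_t-a)^2$. The learner's excess over this cost is:

- zero if $u_t=u_{t+1}=-\sigma$;
- $4ar_t\ge a$ if $u_t=u_{t+1}=\sigma$;
- at least $(9/8)^2-(3/4)^2\ge\frac12+a$ if $u_t\ne u_{t+1}$.

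The regret is therefore at least $aY_\sigma+S/2$ on every path.

*The disturbance.* For $1\le t\le T'$, let $\mathrm{pa}(t)$ be obtained by clearing the lowest nonzero binary digit of $t$. With $\xi_t$ as in Lemma 15, set
$$\nu_0:=0,\qquad\nu_t:=\nu_{\mathrm{pa}(t)}+\frac{\xi_t}{4\ell},\qquad v_{t-1}:=\nu_t,\qquad v_{T-1}:=0 .$$
Each such $t$ has at most $\ell$ nonzero digits, so $|v_t|\le1/4$.

Put $o_t:=x_t-u_{t-1}=\sigma au_{t-1}+\nu_t$ for $t\ge1$, with $o_0:=0$ and $u_{-1}:=0$. Then
$$y_t:=4\ell\,(o_t-o_{\mathrm{pa}(t)})=4\ell\sigma a\,(u_{t-1}-u_{\mathrm{pa}(t)-1})+\xi_t .$$
For a deterministic learner, $(y_1,\dots,y_t)$ and $(x_1,\dots,x_t)$ determine each other by a rule that does not involve $\sigma$. Lemma 15 thus applies to the laws $P_+$ and $P_-$ of $y$ under $\sigma=\pm1$.

The two means at time $t$ differ by at most $16\ell a$. They differ only if $u_j\ne u_{j-1}$ for some $j$ with $\mathrm{pa}(t)\le j<t$. There are $S+1$ indices $j$ with $u_j\neq u_{j-1}$, including $j=0$.

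Each such $j$ affects at most $\ell$ times $t$. Indeed, if the lowest nonzero digit of $t$ has value $2^i$, where $0\le i<\ell$, then $t$ must be the unique multiple of $2^i$ in $(j,j+2^i]$. The squared differences of the means therefore sum to at most $256\,\ell^3a^2(S+1)$.

*Conclusion.* Let $A_\sigma:=\{aY_\sigma+S/2<aT'/2\}$. The events $A_+$ and $A_-$ are disjoint, since $Y_++Y_-=T'$. On $A_+$, we have $S+1\le2aT'$, so the sum above is at most $512\,\ell^3a^3T'=1/27$. Lemma 15 gives
$$P_+(A_+)\le P_-(A_+)+\frac{\pi}{2\sqrt{27}}\le\frac43-P_-(A_-).$$
For uniformly random $\sigma$, the event $A_\sigma$ thus fails with probability at least $1/3$. The average regret is at least
$$\frac{aT'}{6}=\frac{(T')^{2/3}}{144\,\ell}.$$
The pair $(\sigma,\{v_t\})$ is independent of the learner's seed. After averaging over the seed, some fixed value of this pair attains the bound. $\blacksquare$
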